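# THE GLOWINSKI–LE TALLEC SPLITTING METHOD: A SHORT PROOF OF WEAK CONVERGENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the $\theta$-scheme of Glowinski and Le Tallec for a solvable inclusion $0\in Az+Bz$, where $A$ and $B$ are maximal monotone on a Hilbert space and $B^{-1}$ is strongly monotone with modulus $\sigma$. For step sizes $0<\beta_2\le\beta_1<2\sigma$, Ma and Liao proved that the iterates converge weakly to a solution with square-summable residuals. First, we give a short, self-contained proof of their theorem: after a translation, we square the three equations of the scheme and add them. Second, we use the resulting inequality to prove weak convergence also when $\beta_1<\beta_2\le\sqrt2\,\beta_1$ and $\beta_2^2<2\sigma\beta_1$. Finally, we show that the constant $\sqrt2$ cannot be increased.

*2020 Mathematics Subject Classification.* Primary: 47H05; Secondary: 47J25, 90C25.

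*Key words and phrases.* Operator splitting, $\theta$-scheme, energy estimate, weak convergence.

## 1. Introduction

Let $A$ and $B$ be maximal monotone operators on a real Hilbert space $\mathcal H$, and suppose that the problem

$$0\in Az+Bz \tag{1}$$

has a nonempty solution set $G$. Its solutions are the steady states of $\dot z+Az+Bz\ni0$. The $\theta$-scheme of Glowinski and Le Tallec [3] approaches them by cutting each time step $\Delta t$ into three parts of lengths $\beta_1,\beta_2,\beta_1$, where

$$\beta_1=\theta\Delta t,\qquad \beta_2=(1-2\theta)\Delta t,\qquad 0<\theta<1/2.$$

The outer parts are implicit in $A$ and explicit in $B$. In the middle part the roles are exchanged.

Haubruge, Nguyen and Strodiot [4] analyzed the scheme with the help of a Fejér inequality of Tseng [9], and Vuong and Strodiot [10] obtained linear rates for equilibrium problems. The closest work to ours is that of Ma and Liao [6]. Their main result, [6, Theorem 3.1], gives weak convergence and square-summable residuals when $B^{-1}$ is strongly monotone with modulus $\sigma$ and $0<\beta_2\le\beta_1<2\sigma$. (See Remark 3 for the exponent in the residual estimate.)

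The proof in [6] rewrites the iteration as a product of four different operators. Three lemmas on averaged operators handle three of them. A Lipschitz estimate from [4] handles the fourth, and another result of [4] shows that solutions are fixed by two partial products.

Our proof needs none of these ingredients. The scheme is unchanged when a constant vector is moved from $B$ to $A$, so any given solution can be made a zero of both operators and placed at the origin. Every cross term in the squares of the three substeps then has a known sign, and the theorem follows from their sum. Squaring monotone relations is the classical energy method, used for other splittings in [5, 9]. The final passage to the weak limit is the standard argument going back to Opial [8], which we write out. What we contribute is the direct route between the scheme and that last step. Since this route does not ask any factor to be nonexpansive, it also reaches some step sizes with $\beta_2>\beta_1$.

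Section 2 fixes the notation and writes down the three equations. Section 3 proves the theorem of Ma and Liao. Section 4, which is not needed for that proof, treats longer middle steps, and Section 5 concludes.

## 2. Preliminaries

### 2.1. Monotone operators

A set-valued operator $M$ on $\mathcal H$ is *monotone* if $\langle x'-x,y'-y\rangle\ge0$ whenever $y\in Mx$ and $y'\in Mx'$. It is *maximal monotone* if, in addition, every pair $(x',y')$ that satisfies this inequality for all $x$ and all $y\in Mx$ has $y'\in Mx'$.

Minty's theorem [7] states that, for maximal monotone $M$ and $\beta>0$, the resolvent $J_{\beta M}=(I+\beta M)^{-1}$ is single-valued and defined on all of $\mathcal H$. We need it only to know that the iterates exist.

Strong monotonicity of $B^{-1}$ with modulus $\sigma>0$ means that $B$ is single-valued and

$$\langle x-x',Bx-Bx'\rangle\ge\sigma\|Bx-Bx'\|^2 \tag{2}$$

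on its domain. This domain is all of $\mathcal H$, by Minty's theorem applied to the maximal monotone operator $B^{-1}-\sigma I$.

### 2.2. The three equations of the $\theta$-scheme

Given $z^0\in\mathcal H$, the scheme determines $u^k$, $v^{k+1}$ and $z^{k+1}$ in turn, each by one resolvent, from

$$
\begin{aligned}
u^k+\beta_1c^k&=z^k-\beta_1Bz^k, && c^k\in Au^k,\\
v^{k+1}+\beta_2Bv^{k+1}&=u^k-\beta_2c^k,\\
z^{k+1}+\beta_1a^{k+1}&=v^{k+1}-\beta_1Bv^{k+1}, && a^{k+1}\in Az^{k+1}.
\end{aligned}\tag{3}
$$

These are the sequences $z^k,v^k$ of [6, (11)]. Indeed, with $\gamma=1+\beta_1/\beta_2$ we have $u^k-\beta_2c^k=\frac{\beta_2}{\beta_1}\bigl(\gamma u^k-(u^k+\beta_1c^k)\bigr)$, so (3) gives the formulas used there:

$$v^{k+1}=J_{\beta_2B}\Bigl(\tfrac{\beta_2}{\beta_1}(\gamma J_{\beta_1A}-I)(I-\beta_1B)z^k\Bigr),\qquad z^{k+1}=J_{\beta_1A}(I-\beta_1B)v^{k+1}.$$

## 3. Convergence analysis of the $\theta$-scheme

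**Theorem 3.1** (Ma and Liao [6]). *Let $A$ and $B$ be maximal monotone with $G\neq\emptyset$, and let $B^{-1}$ be strongly monotone with modulus $\sigma>0$. If $0<\beta_2\le\beta_1<2\sigma$, then for every $z^0\in\mathcal H$ the iterates (3) satisfy:*

*(i) $\sum_{k=0}^\infty\|z^{k+1}-v^{k+1}\|^2<+\infty$;*

*(ii) $z^k$ converges weakly to a point of $G$.*

*Proof.* First, fix any $p\in G$, so that $-Bp\in Ap$. Replace $A$ and $B$ by $A(\cdot+p)+Bp$ and $B(\cdot+p)-Bp$, subtract $p$ from $z^k,u^k,v^k$, and add $Bp$ to $a^k,c^k$. This preserves (3) and the hypotheses, and translates $G$ by $-p$. Now $0\in A0$ and $B0=0$, so monotonicity and (2) give

$$\langle x,y\rangle\ge0\quad(y\in Ax),\qquad \langle x,Bx\rangle\ge\sigma\|Bx\|^2. \tag{4}$$

Second, take squared norms in (3) and apply (4) to each cross term. With $\delta=\beta_1(2\sigma-\beta_1)$, we get

$$
\begin{aligned}
\|u^k\|^2+\beta_1^2\|c^k\|^2&\le\|z^k\|^2-\delta\|Bz^k\|^2,\\
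\|v^{k+1}\|^2&\le\|u^k\|^2+\beta_2^2\|c^k\|^2,\\
\|z^{k+1}\|^2+\beta_1^2\|a^{k+1}\|^2&\le\|v^{k+1}\|^2-\delta\|Bv^{k+1}\|^2.
\end{aligned}\tag{5}
$$

The sum of these inequalities is

$$\|z^k\|^2-\|z^{k+1}\|^2\ge\beta_1^2\|a^{k+1}\|^2+\delta\|Bz^k\|^2+\delta\|Bv^{k+1}\|^2+(\beta_1^2-\beta_2^2)\|c^k\|^2. \tag{6}$$

By hypothesis, $\delta>0$ and $\beta_1^2\ge\beta_2^2$. Hence $\|z^k\|$ is nonincreasing, and $a^k$, $Bz^k$ and $Bv^k$ are square-summable. Since $v^{k+1}-z^{k+1}=\beta_1(a^{k+1}+Bv^{k+1})$, this proves (i).

Finally, let $z^*$ be a weak cluster point of the bounded sequence $z^k$. For all $x$ and all $y\in Ax$ we have $\langle z^k-x,a^k-y\rangle\ge0$. Since $a^k\to0$ in norm, passing to the limit along a subsequence gives $\langle z^*-x,0-y\rangle\ge0$. Thus $0\in Az^*$ by maximality. In the same way, $Bz^k\to0$ gives $Bz^*=0$, so $z^*\in G$.

Undoing the translation, we have shown that every weak cluster point lies in $G$ and that $\|z^k-p\|$ converges for every $p\in G$. If $p$ and $q$ are weak cluster points, then

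$$2\langle z^k,p-q\rangle=\|z^k-q\|^2-\|z^k-p\|^2+\|p\|^2-\|q\|^2$$

therefore converges. Its limit equals both $2\langle p,p-q\rangle$ and $2\langle q,p-q\rangle$, so $p=q$. A bounded sequence in $\mathcal H$ with only one weak cluster point converges weakly to it, which proves (ii). $\square$

**Remark 1.** The inequalities (5) replace Lemmas 2.2–2.5 of [6] and the fixed-point result imported there from [4]. Once the iterates exist, the only theorem used above is that bounded sequences in $\mathcal H$ have weakly convergent subsequences.

**Remark 2.** When $\beta_2<\beta_1$, the factor $\frac{\beta_2}{\beta_1}(\gamma J_{\beta_1A}-I)$ is averaged like the others; see, for example, [1, Proposition 2]. One might therefore hope to apply the Krasnosel'skiĭ–Mann theorem to the map $T:z^k\mapsto z^{k+1}$. This does not cover Theorem 3.1, because $T$ need not be averaged when $\beta_1=\beta_2$.

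To see this, let $\mathcal H=\mathbb R$ and $B=0$, and let $A$ be the normal cone operator of $[0,\infty)$. Then $Tz=z$ for $z\ge0$ and $Tz=(\beta_2/\beta_1)|z|$ for $z<0$. If $\beta_1=\beta_2$ and $T=(1-\alpha)I+\alpha S$ with $0<\alpha<1$, then $S0=0$ and $S(-1)=(2-\alpha)/\alpha>1$. Thus $S$ is not nonexpansive.

**Remark 3.** In the text of [6] available to us, the exponent $2$ is missing from Theorem 3.1(i). It is present in [6, Theorem 5.1(i)], which is obtained there as a special case. The following example shows that the statement without the exponent is false.

Take $\mathcal H=\ell^2$, $B=0$ and $\sigma=\beta_1=\beta_2=1$. For $j\ge1$, let $(Az)_j=2^{-j}z_j$ and $z^0_j=1/j$. Then (3) gives, for $k\ge1$,

$$v^k-z^k=Az^k,\qquad z^k_j=\frac1j\left(\frac{1-2^{-j}}{(1+2^{-j})^2}\right)^k\ge\frac{(1-2^{-j})^{3k}}{j}.$$

Since $(1-1/n)^n\ge1/4$ for $n\ge2$, we have $\|v^k-z^k\|\ge2^{-j}/(64j)$ whenever $2^{j-1}<k\le2^j$. Therefore

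$$\sum_{k\ge1}\|v^k-z^k\|\ge\sum_{j\ge1}\frac1{128j}=+\infty.$$

## 4. The $\theta$-scheme with a longer middle step

When $\beta_2>\beta_1$, the example in Remark 2 shows that one iteration can increase the distance to a solution. Ma and Liao [6, Remark 2] point out the loss of nonexpansiveness and refer to [4, 10] for results under further assumptions. Inequality (6), however, holds for all positive step sizes. One more use of monotonicity controls its negative term in the following range.

**Theorem 4.1.** *Let $A$, $B$ and $\sigma$ be as in Theorem 3.1, and suppose that*

$$0<\beta_1<\beta_2\le\sqrt2\,\beta_1,\qquad\beta_2^2<2\sigma\beta_1.$$

*Then for every $z^0\in\mathcal H$ the iterates (3) satisfy:*

*(i) if $\beta_2<\sqrt2\,\beta_1$, then $\sum_{k=0}^\infty\|z^{k+1}-v^{k+1}\|^2<+\infty$;*

*(ii) $z^k$ converges weakly to a point of $G$.*

*Proof.* First, translate an arbitrary $p\in G$ to the origin as before. Put $\mu=\beta_2^2-\beta_1^2$, so that $0<\mu\le\beta_1^2$ and $\mu<\delta$. For $k\ge1$, set

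$$E_k=\|z^k\|^2+\mu\|a^k\|^2,\qquad d^k=a^k-c^k-Bz^k.$$

Since $z^k-u^k=\beta_1(c^k+Bz^k)$, expansion of $\|d^k\|^2$ and monotonicity of $A$ give

$$\|a^k\|^2+\|Bz^k\|^2-\|c^k\|^2-\|d^k\|^2=\frac2{\beta_1}\langle a^k-c^k,z^k-u^k\rangle\ge0.$$

Use this to bound $\|c^k\|^2$ in (6), and keep the cross term $2\beta_1\langle z^{k+1},a^{k+1}\rangle$ that was dropped in the last line of (5). The result is

$$
\begin{aligned}
E_k-E_{k+1}\ge{}&(\beta_1^2-\mu)\|a^{k+1}\|^2+(\delta-\mu)\|Bz^k\|^2+\delta\|Bv^{k+1}\|^2\\
&+\mu\|d^k\|^2+2\beta_1\langle z^{k+1},a^{k+1}\rangle.
\end{aligned}\tag{7}
$$

All five terms on the right are nonnegative, so $E_k$ converges and each term is summable. If $\mu<\beta_1^2$, then $a^k$ and $Bv^k$ are square-summable, which proves (i).

Second, for all $\mu$ under consideration, (7) shows that $z^k$ and $a^k$ are bounded and that $Bz^k$, $a^k-c^k$ and $\langle z^k,a^k\rangle$ tend to zero. Thus $c^k$ is bounded and $\langle z^k,c^k\rangle\to0$. By (3) and (4),

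$$\beta_1\|c^k\|^2\le\langle u^k+\beta_1c^k,c^k\rangle=\langle z^k-\beta_1Bz^k,c^k\rangle\to0.$$

Hence $a^k\to0$, and $\|z^k\|^2=E_k-\mu\|a^k\|^2$ converges.

Finally, the last two paragraphs of the proof of Theorem 3.1 use only that $a^k\to0$, $Bz^k\to0$ and $\|z^k\|$ converges, for each choice of $p$. They apply unchanged and give (ii). $\square$

**Remark 4.** The constant $\sqrt2$ cannot be increased, however small the steps are. Identify $\mathbb R^2$ with $\mathbb C$, and take $B=0$ and $Az=i\omega z$ with $\omega>0$. Then $A$ is maximal monotone, (2) holds for every $\sigma$, $G=\{0\}$, and

$$|z^{k+1}|^2=\frac{1+\beta_2^2\omega^2}{(1+\beta_1^2\omega^2)^2}\,|z^k|^2.$$

If $\beta_2^2>2\beta_1^2$, the factor exceeds $1$ for small $\omega$, and the iterates are unbounded whenever $z^0\ne0$. We do not claim that the other restriction, $\beta_2^2<2\sigma\beta_1$, is optimal.

**Remark 5.** Theorem 3.1 covers $1/3\le\theta<1/2$ with $\Delta t<2\sigma/\theta$. Theorem 4.1 adds $1-1/\sqrt2\le\theta<1/3$ with $\Delta t<2\sigma\theta/(1-2\theta)^2$. This includes the value $\theta=1-1/\sqrt2$ customary in flow computations [2].

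## 5. Conclusion

Once a solution is made a common zero of $A$ and $B$, the convergence theorem of Ma and Liao follows from the squares of the three equations that define the $\theta$-scheme. Under the same assumptions on the operators, this estimate also leads to weak convergence for $1-1/\sqrt2\le\theta<1/2$ and sufficiently small $\Delta t$. For every smaller $\theta$ and every $\Delta t$, convergence can fail.
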